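# Efficient Estimation of Finite Mixtures with Many Covariates: The Exact Bound under an Unknown Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates that share the group structure of a finite mixture can improve the estimation of its parameters, but the classifier built on them must be learned from the same sample. This paper determines how much can be gained when the number of covariates is proportional to the sample size and their group means and common covariance matrix are unrestricted. With $G$ groups, the local asymptotic minimax bound equals the classical bound for a model with only $G-1$ covariates, evaluated at an explicit *effective separation* that is smaller than the true one. A cross-fitted estimator attains the bound, although neither the group memberships nor the discriminant directions can be estimated consistently. The effective separation also gives the exact minimax misclassification rate. The results hold for every regular outcome mixture and almost every configuration of Mahalanobis distances. With two groups and nearly as many covariates as observations, the bound passes from that of standard maximum likelihood to that of the oracle at a sharp threshold.

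## 1 Introduction

Maximum likelihood estimation (MLE) of a finite mixture is imprecise when the component densities overlap (Redner and Walker, 1984). Langevin (2026) proposes to remedy this with covariates. Observations are classified by their Mahalanobis distance to each group, or by their joint density, and the parameters are estimated within the resulting groups. He argues that this is as efficient as knowing the memberships when the classifier is consistent at the true parameter values, and recommends using as many covariates as possible.

This leaves open what the covariates are worth when the classifier has to be learned. A Mahalanobis classifier based on $p$ covariates depends on about $p^2/2$ unknown parameters. When $p$ is a nonvanishing fraction of the sample size $N$, their estimation error does not disappear. When the groups are a bounded distance apart, misclassification does not disappear either. This paper solves the problem for normal covariates with a common unknown covariance matrix and $p/N\to\gamma\in(0,1)$.

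The first contribution is to compute the largest separation between groups that learned discriminant scores can retain. This effective separation $\Lambda^*$ maximizes an explicit function of a $(G-1)\times(G-1)$ matrix. It determines the minimax misclassification rate.

The second and main contribution is the efficiency bound. For estimating the mixture parameters, the $p$ covariates are worth exactly as much as $G-1$ normal covariates with unknown means, unknown covariance matrix and separation $\Lambda^*$. Estimating the high-dimensional nuisance parameter has no other cost. The bound is attained by learning $G-1$ discriminant scores out of sample and fitting an ordinary mixture likelihood to the outcome and these scores.

One consequence is that accuracy of the classifier at the true parameter values does not measure the value of the covariates. With two groups and $\gamma$ close to one, they are almost worthless until the Mahalanobis distance is exponentially large in $1/(1-\gamma)$. Beyond that point they are almost as good as the true memberships.

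Section 2 reviews related work, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Related Literature

**Classification and the Mixture Likelihood.** The classification likelihood is generally inconsistent when groups overlap (Bryant and Williamson, 1978). Langevin (2026) avoids this by letting the misclassification rate vanish as $p$ grows. Here it stays positive, and all estimators are allowed.

**High-Dimensional Gaussian Mixtures.** With observed memberships, the performance of Fisher's discriminant for $p/N\to\gamma$ is classical (see Raudys and Young, 2004). With hidden or partly hidden memberships and a *known* covariance matrix, exact Bayes risks are due to Miolane (2017) and Lelarge and Miolane (2019). For an *unknown* covariance matrix, Davis, Díaz and Wang (2021) obtain optimal misclassification rates for two balanced groups when $N$ exceeds $p$ by a logarithmic factor. Theorem 1 gives the exact limit with $N$ proportional to $p$, for any number of groups. These works do not address $\sqrt N$-efficient estimation of mixture parameters.

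Several tools come from this literature. Lemma S.1 is a form of the cavity interpolation of Talagrand (2011), used in inference by Barbier et al. (2019). Lemma S.2 follows the Hamilton–Jacobi approach of Chen, Mourrat and Xia (2022), with overlap concentration in the spirit of Barbier (2021). The joint convexity that this approach requires is not available a priori here, and is derived from the limiting equation.

**Many Covariates and Cross-Fitting.** Bekker (1994) studies instrumental variables with proportionally many instruments, and Chioda and Jansson (2009) use invariance to obtain optimality results in that setting. Cross-fitting usually relies on consistent nuisance estimates (Chernozhukov et al., 2018). Without consistency the folds are generally correlated to first order (Jiang et al., 2022). Lemma S.6 shows that this correlation becomes negligible when an optimal first step is combined with the efficient score.

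## 3 Estimation of Finite Mixtures with Many Covariates

Section 3.1 introduces the model, Section 3.2 treats classification, and Section 3.3 treats estimation.

### 3.1 General Setup and Notation

The triples $(g_i,y_i,x_i)$, $i\le N$, are independent, the membership $g_i\in\{1,\dots,G\}$ is unobserved, and

$$
\mathbb P[g_i=g]=\pi_g,\qquad y_i\mid g_i=g\sim f_g(\cdot|\theta),\qquad x_i\mid y_i,\,g_i=g\sim\mathcal N_p(\mu_g,\Sigma).\tag{1}
$$

The outcome $y_i$ may be multivariate. Put $k=G-1$. The parameter of interest is $\xi=(\theta,\pi_1,\dots,\pi_k)$. The means $\mu_g$ and the matrix $\Sigma\succ0$ are unknown and unrestricted.

Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, and let $e_G=0$, $z_i=e_{g_i}$ and $C_z=\operatorname{Var}[z_i]$. The *separation matrix* is

$$
\Lambda=M^\top\Sigma^{-1}M,\qquad M=(\mu_1-\mu_G,\dots,\mu_k-\mu_G).
$$

For $G=2$ it is the squared Mahalanobis distance. Two values of $(\mu,\Sigma)$ have the same $\Lambda$ exactly when an invertible affine map of the covariates takes one to the other. Throughout, $|\cdot|$ is the Frobenius norm and $\preceq$ is the positive semidefinite order.

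**Assumption 1.**

1. $p/N\to\gamma\in(0,1)$ and $\Lambda^0\succ0$.
2. Near $\xi^0$, each $\log(\pi_gf_g(y|\theta))$ is twice continuously differentiable in $\xi$. Its first two derivatives are bounded by a function $b(y)$ with $\sup_\xi\mathbb E_\xi[b(y)^s]<\infty$ for all $s$.
3. The information matrix $\mathcal I_Y$ of the outcome mixture is nonsingular at $\xi^0$, and a $\sqrt N$-consistent estimator $\tilde\xi$ based on the outcomes is available.

Part 2 holds for normal, Poisson and exponential components. Part 3 is the usual setting of standard MLE, and it fixes the group labels. A *local sequence* is a sequence of parameter values with $\xi_N=\xi^0+O(N^{-1/2})$ and $\Lambda_N\to\Lambda^0$.

**Definition 1.** The *benchmark model* is model (1) with only $k$ covariates, written $w\mid y,g\sim\mathcal N_k(m_g,V)$, and with $\eta=(m_1,\dots,m_G,V)$ unknown. Its efficient score $\ell(y,w;\xi,\eta)$ is the residual of the score for $\xi$ after projection on the score for $\eta$. At $\xi^0$ and separation matrix $q$, define

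- the efficient information $\mathcal I(q)=\mathbb E[\ell\ell^\top]$;
- the Bayes error $\mathcal E(q)=1-\mathbb E\max_g\mathbb P[g|y,w]$;
- the mutual information $\mathsf i(q)$ between $g$ and $w$ given $y$.

These are finite-dimensional integrals. One has $\mathcal I(0)=\mathcal I_Y\preceq\mathcal I(q)\preceq\mathcal I_C$, where $\mathcal I_C$ is the information of the oracle that observes the memberships.

### 3.2 The Effective Separation

**Definition 2.** Let $B=(C_z+\gamma\Lambda^{-1})/(1-\gamma)$. The *effective separation* $\Lambda^*$ is a maximizer over $0\preceq q\prec\Lambda$ of

$$
F(q)=\frac\gamma2\log\det(I-\Lambda^{-1}q)+\frac{1-\gamma}2\log\det(I+Bq)-\mathsf i(q).\tag{2}
$$

**Assumption 2.** At $(\xi^0,\Lambda^0,\gamma)$, the maximizer of $F$ is unique and the Hessian there is nonsingular.

**Lemma 1.** *Let Assumption 1 hold. Every maximizer of $F$ is positive definite. For every $\xi^0$ and $\gamma$, Assumption 2 holds for Lebesgue-almost every $\Lambda^0$.*

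**Example 1.** Take $G=2$ and set $\mathsf i\equiv0$ in (2), which corresponds to observed memberships. Then $\Lambda^*=(1-\gamma)\Lambda^2/\{\Lambda+\gamma/(\pi_1\pi_2)\}$. This is the classical separation retained by Fisher's sample discriminant.

For a $p\times k$ matrix $\beta$ of full rank, the scores $\beta^\top x$ of a new observation follow the benchmark model with separation

$$
\Lambda[\beta]=M^\top\beta(\beta^\top\Sigma\beta)^{-1}\beta^\top M.
$$

A statistic $\beta$ is *equivariant* if its column space is multiplied by $A^{-\top}$ when every $x_i$ is replaced by $Ax_i+a$.

**Definition 3.** Consider a sample of size $n$ whose covariates have centered scatter matrix $S$. Let $\hat\beta(\xi,\Lambda)$ be the mean of $\beta$ under the density on $(\beta_0,\beta)\in\mathbb R^k\times\mathbb R^{p\times k}$ proportional to

$$
\det(\beta^\top S\beta)^{(n-1-p)/2}\prod_{i=1}^n\sum_{g=1}^G\pi_gf_g(y_i|\theta)\exp\Big\{-\tfrac12\big|\Lambda^{1/2}(\beta_0+\beta^\top x_i-e_g)\big|^2\Big\}.\tag{3}
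$$

Let $\chi$ be the centered $n\times k$ matrix with rows $\mathbb E_{\tilde\xi}[z|y_i]$, and let $P$ be the projection on the span of the centered covariates. With $C_z$ evaluated at $\tilde\xi$, define $\tilde\Lambda$ by

$$
\frac{\chi^\top(P-\frac pnI)\chi}{n-p}=\frac{\chi^\top\chi}n\,(C_z+\tilde\Lambda^{-1})^{-1}\,\frac{\chi^\top\chi}n .\tag{4}
$$

The *learned discriminant* $\hat\beta$ is $\hat\beta(\tilde\xi,\tilde\Lambda)$, with both arguments rounded to a grid of mesh $n^{-1/2}$.

The statistic $\hat\beta$ is equivariant. Here and below, estimators may be defined arbitrarily on events of vanishing probability.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Along every local sequence, any equivariant statistic $\beta$ satisfies $\Lambda[\beta]\preceq\Lambda^*+o_p(1)$, and $\Lambda[\hat\beta]\xrightarrow{p}\Lambda^*$.*

*(ii) With the infimum taken over all classifiers computed from the sample,*

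$$
\lim_{N\to\infty}\ \inf_{\hat g}\ \sup_{(\mu,\Sigma):\,\Lambda=\Lambda^0}\ \frac1N\sum_{i=1}^N\mathbb P_{\xi^0,\mu,\Sigma}[\hat g_i\ne g_i]=\mathcal E(\Lambda^*).
$$

### 3.3 Efficient Estimation of Finite Mixtures

Theorem 1 does not by itself bound the variance of estimators of $\xi$. Each observation changes the posterior probabilities of all the others, and such effects can add up to a first-order term. The next two theorems show that $\Lambda^*$ nevertheless gives the exact answer.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\mathcal U_N(c)$ be the set of all $(\xi,\mu,\Sigma)$ with $|\xi-\xi^0|+|\Lambda-\Lambda^0|\le c/\sqrt N$. For every estimator $\hat\xi$ and every loss $\mathsf L\ge0$ with closed, convex and symmetric sublevel sets,*

$$
\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{\mathcal U_N(c)}\mathbb E\,\mathsf L\big(\sqrt N(\hat\xi-\xi)\big)\ \ge\ \mathbb E\,\mathsf L\big(\mathcal N(0,\mathcal I(\Lambda^*)^{-1})\big).
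$$

**Algorithm 1 (cross-fitted mixture likelihood).** Split the sample into folds $\mathcal N_1,\dots,\mathcal N_J$ whose sizes differ by at most one. For each fold $j$:

1. Compute the learned discriminant $\beta_j$ from the other folds, and set $w_i=\beta_j^\top x_i$ for $i\in\mathcal N_j$.
2. Estimate the $m_g$ by regressing $w_i$ on a constant and $\mathbb E_{\tilde\xi}[z|y_i]$. Estimate $V$ by the sample variance of $w_i$ minus the fitted between-group variance.
3. Starting from these values and $\tilde\xi$, take one Fisher scoring step for the benchmark likelihood of $(y_i,w_i)_{i\in\mathcal N_j}$.

Let $\hat\xi_J$ be the average of the $J$ resulting estimates of $\xi$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $d$ be the bounded Lipschitz distance between distributions. Along every local sequence,*

$$
\lim_{J\to\infty}\limsup_{N\to\infty}\ d\Big(\sqrt N(\hat\xi_J-\xi_N),\ \mathcal N\big(0,\mathcal I(\Lambda^*)^{-1}\big)\Big)=0.
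$$

*The same holds if Step 1 uses any equivariant statistic with $\Lambda[\beta_j]\xrightarrow{p}\Lambda_J^*$, the effective separation at the ratio $\gamma J/(J-1)$.*

Since the local sequence is arbitrary, the bound of Theorem 2 is sharp for bounded continuous losses.

**Remark 1.** The fitted efficient information matrix in each fold converges to $\mathcal I(\Lambda_J^*)$, which tends to $\mathcal I(\Lambda^*)$ as $J\to\infty$. Ordinary standard errors are therefore valid in the limit of Theorem 3, and (2) need not be solved to obtain them.

**Remark 2.** The distribution of an affine invariant estimator depends on $(\mu,\Sigma)$ only through $\Lambda$. For such estimators, Theorem 2 applies at every covariance matrix and not only at the worst one. This covers procedures built on sample Mahalanobis distances.

**Corollary 1.** *Let the outcome mixture satisfy Assumption 1.*

*(i) For fixed $\Lambda$, $\mathcal I(\Lambda^*)\to\mathcal I(\Lambda)$ as $\gamma\to0$, and $\mathcal I(\Lambda^*)\to\mathcal I_Y$ as $\gamma\to1$.*

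*(ii) Let $G=2$, and let $\mathsf h$ be the conditional entropy of $g$ given $y$. Suppose that $\gamma\to1$ and $\Lambda\to\infty$ with $\frac12(1-\gamma)\log\Lambda\to\kappa$. Then $\mathcal I(\Lambda^*)\to\mathcal I_Y$ if $\kappa<\mathsf h$, and $\mathcal I(\Lambda^*)\to\mathcal I_C$ if $\kappa>\mathsf h$.*

By part (i), covariates that raise $\gamma$ without raising $\Lambda$ can erase the whole gain over standard MLE. In part (ii), the error of the Mahalanobis classifier at the true parameter values tends to zero on both sides of the threshold.

## 4 Conclusion

With proportionally many covariates and an unknown covariance matrix, one matrix $\Lambda^*$ determines both the smallest misclassification rate and the smallest asymptotic variance of the mixture parameters. Efficient estimation does not require consistent classification. It is achieved by the best out-of-sample discriminant followed by the mixture likelihood.

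The results have two limits. First, the covariates are normal, share one covariance matrix, and are independent of the outcome within groups. The lower bound remains valid in larger models, such as the one with group-specific covariance matrices in Langevin (2026), but it need not be sharp there. Second, no polynomial-time algorithm is claimed for the integral (3). The evidence in Davis, Díaz and Wang (2021) suggests that none exists in part of the parameter space.

## A Appendix - Proofs

The main statements are proved first, from Lemmas S.1–S.6, which follow. The letters $K$ and $c$ denote positive constants, $\|\cdot\|_s$ is the $L^s$ norm, and $A\cdot A'=\operatorname{tr}(A^\top A')$. Limits of random quantities are in probability. Parameters may vary with $p$ as long as they converge.

### A.1 Notation for the Proofs

**The benchmark model.** Since $\mathcal I_Y$ is nonsingular, the $f_g$ are linearly independent, so $C_\chi:=\operatorname{Var}[\mathbb E[z|y]]\succ0$. The information matrix of $(\xi,\eta)$ is nonsingular for every $\eta$. Indeed, if a directional derivative of the density vanishes, integrating it against $1$, $w$ and $ww^\top$ shows in turn that its $\xi$, $m_g$ and $V$ components vanish.

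Hence $\mathcal I$ is continuous and $\ell$ is smooth in $(w,\eta)$. The derivatives of $\ell$ are bounded, locally uniformly in $\eta$, by $1+b(y)$ times a polynomial in $w$. Also, $\ell$ is invariant under invertible affine maps applied to $w$ and $\eta$.

Write $\ell_h=h^\top\ell$, and let $\zeta$ be independent standard normal. The maps $w\mapsto w+tAw$ and $w\mapsto w+\sqrt tA\zeta$ change only $\eta$, so they do not change $\mathbb E\ell_h$ to first order in $t$. Thus $\mathbb E[\nabla\ell_h\,w^\top]=0$ and $\mathbb E[\nabla^2\ell_h]=0$. Integration by parts gives

$$
\mathbb E\big[\nabla_w\ell_h\,\{w+\nabla_w\log f(w|y)\}^\top\big]=0.\tag{A.1}
$$

**The spiked submodel.** Fix $\eta$ with $V\prec I$. Let $\Omega$ be uniform among $p\times k$ matrices with orthonormal columns. Let $(g_i,y_i,w_i)$ follow the benchmark model, and set

$$
x_i=\Omega w_i+(I-\Omega\Omega^\top)\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N_p(0,I).
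$$

Given $\Omega$, this is a case of (1). The density of $x_i$ given $y_i$, relative to the standard normal, is $\rho(y_i,\Omega^\top x_i)$, where $\rho(y,w)=f(w|y)/\phi(w)$ and $\phi$ is the standard normal density. Uniformly in $y$,

$$
ce^{-K|w|^2}\le\rho\le K,
$$

and $v=\nabla_w\log\rho$ has linear growth and bounded derivatives.

**Partial observation of $w$.** Let $0\preceq Q\preceq I$. Draw $y$ and independent $u,u'\sim\mathcal N_k(0,I)$, and put $\omega=Q^{1/2}u$ and $w=\omega+(I-Q)^{1/2}u'$. Let $\mathbb E_Q$ denote expectation after weighting by $\rho(y,w)$. Under $\mathbb E_Q$, the pair $(y,w)$ follows the benchmark model with parameter $\eta$, and $(y,u)$ follows it with

$$
\eta_Q=\big(Q^{1/2}m_g,\ V_Q\big),\qquad V_Q=Q^{1/2}VQ^{1/2}+I-Q.
$$

A bar denotes conditional expectation given $(y,\omega)$. If $\rho_Q(y,\omega)$ is the average of $\rho(y,w)$ over $u'$, then $\bar v=\nabla_\omega\log\rho_Q$. For $Q\succ0$, (A.1) applied to $(y,u)$ shows that the efficient score based on $(y,\omega)$ satisfies

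$$
\mathbb E_Q[\nabla_\omega\ell_h\,\bar v^\top]=0.\tag{A.2}
$$

Let $\Psi(Q)=\mathbb E_Q\log\rho_Q$ and $r(Q)=\mathbb E_Q[\bar v\bar v^\top]$. Gaussian integration by parts gives $\nabla\Psi=r/2$. Since $\mathbb E[v|y]=\mathbb E[w|y]$, Jensen's inequality gives $r(Q)\succeq r(0)\succ0$ when the separation matrix of $\eta$ is nonsingular. For $\alpha\ge0$ and $H\succeq0$, define

$$
\mathcal F_{\alpha,H}(Q)=\alpha\Psi(Q)+\tfrac12\{H\cdot Q+\operatorname{tr}Q+\log\det(I-Q)\}.
$$

For $\alpha>0$ a maximizer cannot be singular, because the derivative in the direction $aa^\top$ is positive when $Qa=0$ and $a\neq0$. So every maximizer solves

$$
Q(I-Q)^{-1}=\alpha r(Q)+H,\tag{A.3}
$$

and lies in a compact subset of $\{0\prec Q\prec I\}$, locally uniformly in the parameters.

**Calibration.** Put $\Upsilon=(C_z+\Lambda^{-1})/(1-\gamma)=B+\Lambda^{-1}$. Say that $\eta$ is *calibrated to* $(\Lambda,\gamma)$ if

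$$
w=\Upsilon^{-1/2}(z-\mathbb Ez+\Lambda^{-1/2}\zeta).
$$

Then $w$ has separation $\Lambda$, mean zero and variance $(1-\gamma)I$. The separation $q=\mathsf q(Q)$ of $\eta_Q$ satisfies $q^{-1}=\Lambda^{-1}+\Upsilon^{1/2}(Q^{-1}-I)\Upsilon^{1/2}$. The map $\mathsf q$ extends to a smooth increasing bijection from $\{0\preceq Q\preceq I\}$ onto $\{0\preceq q\preceq\Lambda\}$. If $P_\beta$ is the projection on the columns of $\beta$, then $\Lambda[\beta]=\mathsf q(\Omega^\top P_\beta\Omega)$.

The formula for the divergence between normal distributions gives $\Psi(Q)=-\frac\gamma2\operatorname{tr}Q-\frac12\log\det V_Q-\mathsf i(q)$. Moreover $\det V_Q=1/\det(I+Bq)$ and $\det(I-Q)=\det(I-\Lambda^{-1}q)/\det(I+Bq)$. Therefore

$$
\gamma\,\mathcal F_{1/\gamma,0}(Q)=F(\mathsf q(Q)).\tag{A.4}
$$

Let $\eta^0$ be calibrated to $(\Lambda^0,\gamma)$. By Assumption 2 and the implicit function theorem, $\mathcal F_{\alpha,H}$ has a unique maximizer $Q(\alpha,H)$ for $(\xi,\eta,\alpha,H)$ in a neighborhood of $(\xi^0,\eta^0,1/\gamma,0)$. This maximizer is continuous in all arguments and Lipschitz in $(\alpha,H)$. Call the points of this neighborhood *regular*.

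**Replicas.** The data $\mathcal D$ consist of $n$ observations from the spiked submodel, with $n/p\to\alpha$. They may also include a *side channel* $Y=\sqrt p\,\Omega R+E$ of precision $H=RR^\top$, where $E$ has independent standard normal entries.

Let $\Omega^1,\Omega^2,\dots$ be independent draws from the posterior of $\Omega$, with expectation $\langle\cdot\rangle$. By Bayes' rule the true $\Omega$ is exchangeable with these replicas. Put

$$
\hat\Omega=\langle\Omega^1\rangle,\qquad\hat Q=\hat\Omega^\top\hat\Omega,\qquad Q^{ab}=\Omega^{a\top}\Omega^b,\qquad\Delta^{ab}=Q^{ab}-\hat Q.
$$

### A.2 Lemma 1

*Proof.* The first claim follows from (A.3) and (A.4). For the second, regard $F$ as a function of $q$ and $\Xi=\Lambda^{-1}$, and let $F^*(\Xi)=\max_qF$. Locally in $\Xi$, the maximizers stay in a compact set on which $F$ is smooth. So $F^*$ is locally a convex function minus a quadratic. By Alexandrov's theorem it has a second-order expansion at almost every $\Xi$. Fix such a point.

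With $\Theta=q^{-1}-\Xi$, differentiation gives

$$
\nabla_\Xi F=-\tfrac\gamma2(\Theta+\Theta\Upsilon^{-1}\Theta)^{-1}.
$$

This function of $q$ is injective and has an injective derivative. Indeed, a congruence reduces it to $\Theta\mapsto\Theta+\Theta^2$ on positive definite matrices. Every maximizer satisfies $\nabla_\Xi F=\nabla F^*$, so the maximizer $q$ is unique.

Suppose that the Hessian at $q$ vanishes in a direction $q'\ne0$. Choose $\Xi'$ so that the mixed derivative along $(q',\Xi')$ equals one. For every $a>0$, as $s\to0$,

$$
F^*(\Xi+s\Xi')\ge F(q+asq',\Xi+s\Xi')\ge F^*(\Xi)+s\nabla F^*\cdot\Xi'+(a-K)s^2+o(s^2),
$$

with $K$ independent of $a$. This contradicts the second-order expansion. ∎

### A.3 Theorem 1

*Proof.* (i) By equivariance it suffices to work in the spiked submodel calibrated to $(\Lambda_N,p/N)$. Lemma S.3(b) gives $Q^{12}\to Q$, where $\mathsf q(Q)=\Lambda^*$. Write $\dot\Omega=\Omega-\hat\Omega$. For any statistic $\beta$,

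$$
\mathbb E|P_\beta\dot\Omega|^2\le\sqrt k\,\mathbb E|\langle\dot\Omega^1\dot\Omega^{1\top}\rangle|\le\sqrt k\,\|\dot\Omega^{1\top}\dot\Omega^2\|_2\to0.
$$

Hence $\Omega^\top P_\beta\Omega=\hat\Omega^\top P_\beta\hat\Omega+o_p(1)\preceq Q+o_p(1)$, which proves the upper bound. Since $\mathsf q$ is injective, it also shows that

$$
\Lambda[\beta]\to\Lambda^*\quad\text{implies}\quad|P_\beta\hat\Omega-\hat\Omega|\to0.\tag{A.5}
$$

Next consider (4). Let $W$ be the centered matrix of the $w_i$. Given $(y,W)$, the matrix $P-P_W$ is a uniform projection of rank $p-k$ in a space of dimension $n-1-k$. Its quadratic forms in unit vectors have variance $O(1/n)$. So the left side of (4) equals

$$
\chi^\top P_W\chi/n+O_p(n^{-1/2})=C_\chi(C_z+\Lambda_N^{-1})^{-1}C_\chi+O_p(n^{-1/2}),
$$

and $\tilde\Lambda-\Lambda_N=O_p(n^{-1/2})$.

With probability arbitrarily close to one, the rounded estimates therefore take one of boundedly many values within $O(n^{-1/2})$ of the truth. For each deterministic sequence of such values, Lemma S.4 applies under the corresponding calibrated submodel. Its conclusion transfers to the true submodel, because the two laws of $(y_i,w_i)_{i\le n}$ are contiguous. Thus $\Omega^\top P_{\hat\beta}\Omega\to Q$ and $\Lambda[\hat\beta]\to\Lambda^*$.

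(ii) The minimax risk is at least the Bayes risk in the calibrated submodel. Let $\tau_g(y,w)=\mathbb P[g|y,w]$. Apply Lemma S.1(c) to products $\prod_a\tau_{g_a}(y,w^a)$. All joint moments of the posterior probabilities of $g_N$ converge to those of $(\bar\tau_g)_g$ under $\mathbb E_Q$. So the Bayes risk tends to $\mathcal E(\Lambda^*)$.

Conversely, classify each fold by the benchmark Bayes rule at the estimates from Step 2 of Algorithm 1. By (i) its risk tends to $\mathcal E(\Lambda_J^*)$, and $\Lambda_J^*\to\Lambda^*$. ∎

### A.4 Theorems 2 and 3

*Proof.* Write $\mathcal I=\mathcal I(\Lambda^*)$ and $\mathcal I_J=\mathcal I(\Lambda_J^*)$.

*Step 1: linear expansion.* Let $\eta[\beta]=(\beta^\top\mu_g,\beta^\top\Sigma\beta)$ and

$$
T_j(\beta)=N^{-1/2}\sum_{i\in\mathcal N_j}\ell(y_i,\beta^\top x_i;\xi,\eta[\beta]),\qquad T=\sum_{j=1}^JT_j(\beta_j),
$$

with $T_j(\beta)=0$ if $\beta$ is rank deficient. Given the parameters and the other folds, $(y_i,\beta_j^\top x_i)_{i\in\mathcal N_j}$ is an i.i.d. benchmark sample. After an affine normalization, its parameter converges. The initial estimates are $\sqrt N$-consistent, so the usual Taylor expansion of a scoring step gives

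$$
T=\mathcal I_J\sqrt N(\hat\xi_J-\xi)+o_p(1)\tag{A.6}
$$

along every local sequence.

The conditional variance of $T_j(\beta_j)$ is always at most $K/J$, because $\mathcal I(q)\preceq\mathcal I_C$. Its conditional fourth moment is bounded with probability tending to one. Hence $|T|^2$ is uniformly integrable. With (A.6), this gives $\|T-\mathbb E[T|\mathcal D]\|_2\to0$.

*Step 2: $T$ approximates a score.* Fix $h$ and a local sequence, and let $\eta_N$ be calibrated to $(\Lambda_N,\gamma)$. Take $\dot\eta_h$ from Lemma S.5. For $s\in[0,1]$, let $\mathbb P_s$ be the spiked submodel with parameter

$$
(\xi_N,\eta_N)+s(h,\dot\eta_h)/\sqrt N .
$$

Let $L_s$ be the likelihood ratio of the data under $\mathbb P_s$ against $\mathbb P_0$. Its score is $S_s=\partial_s\log L_s=\mathbb E_s[A_s|\mathcal D]$. Here $A_s=N^{-1/2}\sum_i\sigma_s(y_i,\Omega^\top x_i)$, and $\sigma_s$ is the benchmark score in the direction $(h,\dot\eta_h)$.

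Write $T^s$ for $T$ at these parameter values. Given $\Omega$ and $\beta_j$, the function $\mathbb E_s[\sigma_s|y,\beta_j^\top x]$ is the score of a path in the benchmark model whose $\xi$-direction is $h$. Its covariance with $\ell$ is therefore the efficient information times $h$. Observations outside fold $j$ contribute nothing to $\mathbb E_s[T_jA_s]$, since $T_j$ is conditionally centered. By Step 1,

$$
\mathbb E_s[T^sS_s]=\mathbb E_s[T^sA_s]+o(1)\to\mathcal I_Jh.
$$

Lemmas S.5 and S.6 bound the two variances. All these statements hold along arbitrary sequences $s_N$, so

$$
\limsup_N\sup_s\mathbb E_s(S_s-h^\top T^s)^2\le h^\top(\mathcal I-\mathcal I_J)h+KJ^{-1/2}=:\epsilon_J,\tag{A.7}
$$

and $\epsilon_J\to0$.

*Step 3: local asymptotic normality.* Let $Z^J=\mathcal I_J\sqrt N(\hat\xi_J-\xi_N)$ and $e_s=S_s-h^\top Z^J+s\,h^\top\mathcal I_Jh$. Then

$$
\log L_1=h^\top Z^J-\tfrac12h^\top\mathcal I_Jh+\int_0^1e_s\,ds.
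$$

For each $a>0$, (A.6), (A.7) and uniform integrability give

$$
\mathbb E_0\Big[\mathbb 1_{|Z^J|\le a}\,\inf_sL_s\int_0^1|e_s|\,ds\Big]\le\int_0^1\mathbb E_s\big[\mathbb 1_{|Z^J|\le a}|e_s|\big]ds\le\sqrt{\epsilon_J}+o(1).
$$

Let $L_s^c$ be the likelihood ratio of $(y_i,w_i)_{i\le N}$. This is a smooth i.i.d. model, so $\sup_s|\log L_s^c|=O_p(1)$ and $\mathbb P_1$ is contiguous to $\mathbb P_0$. Since $L_s=\mathbb E_0[L_s^c|\mathcal D]$, the variable $\inf_sL_s$ is bounded away from zero in probability. Also, $Z^J$ is tight.

Because $\dot\eta_h$ is linear in $h$, one can write $S_0=h^\top Z_N$ with $Z_N$ free of $h$ and $J$. By (A.6) and (A.7), $Z^J-Z_N\to0$ as $N\to\infty$ and then $J\to\infty$. It follows that

$$
\log L_1=h^\top Z_N-\tfrac12h^\top\mathcal Ih+o_p(1).
$$

By contiguity, every weak limit $Z$ of $Z_N$ satisfies $\mathbb E\exp(h^\top Z-h^\top\mathcal Ih/2)=1$ for all $h$. Therefore $Z_N\xrightarrow{d}\mathcal N(0,\mathcal I)$.

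*Step 4: conclusions.* Theorem 3 follows from $\sqrt N(\hat\xi_J-\xi_N)=\mathcal I_J^{-1}Z^J$.

For Theorem 2, take $(\xi_N,\Lambda_N)=(\xi^0,\Lambda^0)$. By Step 3, the experiments indexed by $h$ are locally asymptotically normal with information $\mathcal I$. For such experiments, the Hájek–Le Cam theorem states that the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least $\mathbb E\mathsf L(\mathcal N(0,\mathcal I^{-1}))$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). For $c$ large, each of these finitely many risks is an average over $\Omega$ of risks at points of $\mathcal U_N(c)$. ∎

### A.5 Corollary 1

*Proof.* (i) Let $F_0(q)=\frac12\log\det(I+C_zq)-\mathsf i(q)$. As $\gamma\to0$, $F\to F_0$ pointwise and $F\le F_0+o(1)$ uniformly. Comparison with the best linear predictor gives

$$
2\nabla\mathsf i(q)=\mathbb E\operatorname{Var}[z|y,w]\preceq\{(C_z-C_\chi)^{-1}+q\}^{-1}\prec(C_z^{-1}+q)^{-1}.
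$$

So $F_0$ is strictly increasing and $\Lambda^*\to\Lambda$. As $\gamma\to1$, the middle term of (2) tends to zero uniformly. Since $F(0)=0$, this forces $\Lambda^*\to0$.

(ii) The function $\mathsf i$ increases strictly from $0$ to $\mathsf h$. The middle term of (2) tends to zero on bounded sets and is at most $\kappa+o(1)$ everywhere.

If $\kappa<\mathsf h$, choose $a$ with $\mathsf i(a)>\kappa$. Then $F$ is eventually negative on $[a,\Lambda)$, and on $[\epsilon,a]$ for each $\epsilon>0$. So $\Lambda^*\to0$.

If $\kappa>\mathsf h$, then $\liminf F(\epsilon\Lambda)\ge\frac12\log(1-\epsilon)+\kappa-\mathsf h>0$ for small $\epsilon$. Since $F\le o(1)$ on bounded sets, $\Lambda^*\to\infty$. As $q\to\infty$ with $V=1$, the benchmark scores converge in $L^2$ to the complete-data scores. These have a block diagonal information matrix, so $\mathcal I(q)\to\mathcal I_C$. ∎

### A.6 Lemma S.1

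This lemma describes the effect of adding one observation $(y,x)$ to $\mathcal D$. Under $\mathbb E^\circ$, let $\mathcal D$ and $y$ have their true marginal laws, and let $x$ and $u$ be standard normal, all independent. Attach an independent $u^a\sim\mathcal N_k(0,I)$ to each replica, and include it in $\langle\cdot\rangle$. For $t\in[0,1]$ set

$$
w^a=\sqrt t\,\Omega^{a\top}x+\sqrt{1-t}\,\{\hat Q^{1/2}u+(I-\hat Q)^{1/2}u^a\},
$$

and write $\rho^a=\rho(y,w^a)$ and $v^a=v(y,w^a)$. For a function $\varphi$ of $\mathcal D$, $y$ and $(\Omega^a,w^a)_{a\le l}$, define

$$
\nu_t(\varphi)=\mathbb E^\circ\big[\langle\varphi\,\rho^1\cdots\rho^l\rangle\,\langle\rho^1\rangle^{1-l}\big].
$$

Then $\nu_1$ is the law of the replicas given the enlarged data. Under $\nu_0$ and given $\mathcal D$, the $\Omega^a$ are replicas given $\mathcal D$. They are independent of $y$ and the $w^a$, which are conditionally independent draws given $(y,\omega)$ under $\mathbb E_{\hat Q}$. The marginal laws of $(y,w^a)$ and of $(\mathcal D,\Omega^a)$ do not depend on $t$.

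*Let $\varphi$ be smooth in the $w^a$. Suppose that $\varphi$ and its derivatives are bounded by polynomials in the $w^a$, in $b(y)$, and in functions of $(\mathcal D,\Omega^a)$ with bounded moments of all orders. Put $\nabla_a^\rho=\nabla_{w^a}+v^a$.*

*(a) $\frac d{dt}\nu_t(\varphi)=\nu_t(\mathcal L_l\varphi)$, where*

$$
\mathcal L_l\varphi=\sum_{a<b\le l}(\nabla_a^\rho)^\top\Delta^{ab}\nabla_b^\rho\varphi-(l-1)\sum_{a\le l}(\nabla_a^\rho\varphi)^\top\Delta^{a,l+1}v^{l+1}+\binom l2\varphi\,(v^{l+1})^\top\Delta^{l+1,l+2}v^{l+2}.
$$

*(b) $\sup_t\nu_t|\Delta^{12}|^2\le K(\mathbb E|\Delta^{12}|^2)^{1/2+c}$.*

*(c) If $Q^{12}\to Q$, then $\nu_1(\varphi)-\nu_0(\varphi)\to0$, and $\mathbb E^\circ[\langle\rho^1\rangle\log\langle\rho^1\rangle]\to\Psi(Q)$ at $t=1$.*

*Proof.* (a) Given the $\Omega^a$, the $w^a$ are jointly normal with variance $I$. For $a\ne b$, the derivative of their covariance in $t$ is $\Delta^{ab}$. Gaussian integration by parts therefore produces only terms in two distinct replicas. The three terms of $\mathcal L_l$ arise when two, one or none of the derivatives fall on the numerator. Each is integrable because the marginal laws are fixed.

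(b) The lower bound on $\rho$ and Jensen's inequality give $\mathbb E^\circ\langle\rho^1\rangle^{-c'}\le K$ for some $c'>0$. Splitting according to whether $\langle\rho^1\rangle\ge\epsilon$ yields

$$
\nu_t|\Delta^{12}|^2\le K\epsilon^{-1}\mathbb E|\Delta^{12}|^2+K\epsilon^{1+c'}.
$$

Optimizing over $\epsilon$ gives the exponent $(1+c')/(2+c')>1/2$.

(c) The first claim follows from (a), (b) and the Cauchy–Schwarz inequality. The second quantity equals $\mathbb E\Psi(\hat Q)$ at $t=0$. By the calculation in (a), its derivative is $\frac12\nu_t(v^{1\top}\Delta^{12}v^2)$, which tends to zero uniformly. ∎

### A.7 Lemma S.2

*At a regular point with $H\succ0$, for every $\epsilon>0$ there is $c>0$ such that $\mathbb P[|Q^{12}-Q(\alpha,H)|>\epsilon]\le e^{-cp}$ for large $p$.*

*Proof.* Define

$$
\mathcal Z=\int\prod_{i\le n}\rho(y_i,\Omega'^\top x_i)\exp\big\{\sqrt p\,Y\cdot\Omega'R-\tfrac p2|R|^2\big\}\,d\Omega',\qquad\Phi_p(n,H)=\mathbb E\log\mathcal Z.
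$$

The increments of $\Phi_p$ in $n$ are bounded. For linear Gaussian channels, $\Phi_p$ is convex in $H$ with gradient $\frac p2\mathbb E\hat Q$ (Reeves, Pfister and Dytso, 2018). By Jensen's inequality, $\mathbb E\hat Q$ is nondecreasing in $n$ and $H$.

Along a subsequence, $\Phi_p(\lfloor\alpha p\rfloor,H)/p$ thus converges locally uniformly to a Lipschitz function $\Phi(\alpha,H)$ that is convex in $H$. Its initial value is

$$
\Phi(0,H)=\tfrac12\{\operatorname{tr}H-\log\det(I+H)\}.
$$

This is exact if $\Omega$ is replaced by a matrix with independent $\mathcal N(0,1/p)$ entries. The polar decomposition couples the two matrices within $o(1)$ in $L^2$. Along the segment joining them, the derivative of $\Phi_p/p$ is bounded by a constant times this distance.

*Step 1: concentration of $\log\mathcal Z$.* The law of $\log\mathcal Z$ given $\Omega$ does not depend on $\Omega$. Deleting observation $i$ changes $\log\mathcal Z$ by at most $K(1+\langle|\Omega^{1\top}x_i|^2\rangle_{-i})$, where the bracket omits that observation. By Jensen's inequality, this has a bounded exponential moment given $\Omega$ and the other data. Also, $\log\mathcal Z$ is $K\sqrt p$-Lipschitz in $E$. Bernstein's inequality for martingales and Gaussian concentration give $\mathbb P[|\log\mathcal Z-\Phi_p|>\epsilon p]\le Ke^{-cp}$.

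*Step 2: concentration of the overlap.* Suppose that $H\succ0$ and that $\Phi(\alpha,\cdot)$ is differentiable at $H$, with gradient $Q/2$. Hold $\Omega$ and $E$ fixed and replace $R$ by $R+R'$. The exponent in $\mathcal Z$ at $\Omega^1$ changes by $p\,R'\cdot\mathsf G+O(p|R'|^2)$, where

$$
\mathsf G=\Omega^\top\Omega^1R+\Omega^{1\top}(Y-\sqrt p\,\Omega^1R)/\sqrt p.
$$

By Step 1, for each small fixed $R'$ and outside an event of exponentially small probability,

$$
\big\langle\exp\{p\,R'\cdot(\mathsf G-QR)\}\big\rangle\le\exp\{p\,o(|R'|)\}.
$$

Markov's inequality in each coordinate direction shows that $\mathsf G$ concentrates exponentially at $QR$. By exchangeability, the second term of $\mathsf G$ has $\mathcal N(0,1/p)$ entries. So $Q^{12}$ concentrates exponentially at $Q$.

*Step 3: an equation for $\Phi$.* The quantity in Lemma S.1(c) is $\Phi_p(n+1,H)-\Phi_p(n,H)$. Step 2 applies at almost every $(\alpha,H)$, so bounded convergence gives

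$$
\partial_\alpha\Phi=\Psi(2\nabla_H\Phi)\quad\text{almost everywhere.}\tag{A.8}
$$

*Step 4: joint convexity.* The map $\nabla_H\Phi$ is monotone along an open cone of directions, so it has locally bounded variation. Vol'pert's chain rule states that for such a map $\mathsf u$ and a Lipschitz $C^1$ function $f$, there is a bounded Borel vector field $a$ with $D(f\circ\mathsf u)=a^\top D\mathsf u$ as measures (Ambrosio, Fusco and Pallara, 2000, Theorem 3.96).

Apply this to (A.8), and write $\mathsf M=D_H^2\Phi\succeq0$. The mixed derivative is $D_\alpha\nabla_H\Phi=D_H\partial_\alpha\Phi=\mathsf Ma$, and then $D_\alpha^2\Phi=a^\top\mathsf Ma$. The full distributional Hessian is $(a,I)^\top\mathsf M(a,I)\succeq0$. Hence $\Phi$ is jointly convex.

*Step 5: identification.* At a point of differentiability satisfying (A.8), the tangent plane has slope $(\Psi(Q),Q/2)$ and lies below $\Phi(0,\cdot)$. Therefore

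$$
\Phi(\alpha,H)\le\alpha\Psi(Q)+\tfrac12H\cdot Q+\inf_{H'\succeq0}\{\Phi(0,H')-\tfrac12H'\cdot Q\}=\mathcal F_{\alpha,H}(Q).
$$

Conversely, fix $0\prec Q\prec I$ and let $H'=Q(I-Q)^{-1}$. Take tangent planes at such points tending to $(0,H')$. A subsequence converges to a supporting plane at $(0,H')$. Since $\Phi(0,\cdot)$ has gradient $Q/2$ there, this plane has slope $(\Psi(Q),Q/2)$. It is the function $(\alpha,H)\mapsto\mathcal F_{\alpha,H}(Q)$.

Thus $\Phi=\max_Q\mathcal F_{\alpha,H}(Q)$, whatever the subsequence. At a regular point the maximizer is unique, so $\Phi$ is differentiable in $H$ with gradient $Q(\alpha,H)/2$. Step 2 completes the proof. ∎

### A.8 Lemma S.3

*Suppose that $\mathcal D$ has no side channel.*

*(a) Let $\beta$ be a bounded function of $\mathcal D$ with $\beta^\top\beta\to Q_0$ and $\beta^\top\Omega\to Q_0$. Take $n_1$ new observations with $n_1/p\to\epsilon>0$. Over them form $U=\sum_ix_i\bar v_i^\top$, where $\bar v_i=\bar v(y_i,\beta^\top x_i)$ is computed under $\mathbb E_{Q_0}$. If $(\alpha,\epsilon r(Q_0))$ is regular, then*

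$$
\liminf\mathbb E\big|\mathbb E[\Omega|\mathcal D,U]\big|^2\ge\operatorname{tr}Q(\alpha,\epsilon r(Q_0)).
$$

*(b) If $(\alpha,0)$ is regular, then $Q^{12}$, $\hat\Omega^\top\Omega$ and $\hat Q$ converge to $Q(\alpha,0)$ in $L^2$.*

*Proof.* (a) Write $r=r(Q_0)$. Let $\Pi$ project on the orthogonal complement of the columns of $\Omega$ and $\beta$. Gaussian integration by parts, given $\Omega$ and $\mathcal D$, yields

$$
\mathbb E[x\bar v^\top]=\Omega\,\mathbb E[v\bar v^\top]+\beta\,\mathbb E[\nabla\bar v]=\Omega r+\beta r'+o_p(1),\qquad r'=\mathbb E_{Q_0}[\nabla\bar v].
$$

The part $(I-\Pi)U$ has bounded dimension and obeys the law of large numbers. Given the $\bar v_i$, the part $\Pi U$ is centered normal, and $\sum_i\bar v_i\bar v_i^\top/n_1\to r$. Hence the statistic

$$
Y'=n_1^{-1/2}(U-n_1\beta r')\,r^{-1/2}
$$

can be coupled with a side channel $Y$ of precision $\epsilon r$ so that $|Y'-Y|=o_p(\sqrt p)$. After a change on an event of vanishing probability, this bound is deterministic.

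Add independent $\mathcal N(0,s^2)$ noise to the entries of both matrices. The two joint laws with $(\Omega,\mathcal D)$ then have Kullback–Leibler divergence $o(p)$. So an event of probability at most $e^{-cp}$ for the noisy $Y$ has probability $o(1)$ for the noisy $Y'$.

Draw replicas from the posterior for the noisy $Y$, evaluated at the noisy $Y'$. By Lemma S.2, their overlaps with each other and with $\Omega$ tend to $Q_s=Q(\alpha,\epsilon r/(1+s^2))$. Their mean therefore estimates $\Omega$ with mean squared error tending to $k-\operatorname{tr}Q_s$. The minimal error is $k-\mathbb E|\mathbb E[\Omega|\mathcal D,U]|^2$. Letting $s\to0$ proves the claim.

(b) Write $Q=Q(\alpha,0)$. Set aside $\epsilon p$ observations, apply (a) with $\beta=0$, and let $\epsilon\to0$. This gives $\liminf\operatorname{tr}\mathbb E\hat Q\ge\operatorname{tr}Q$.

Both $\mathbb E\hat Q$ and $\mathbb E|Q^{12}|^2=\mathbb E|\langle\Omega^1\Omega^{1\top}\rangle|^2$ increase when a side channel is added. By Lemma S.2 with $H\to0$, every limit point of $\mathbb E\hat Q$ is $\preceq Q$, and $\limsup\mathbb E|Q^{12}|^2\le|Q|^2$. So $\mathbb EQ^{12}\to Q$, and then $Q^{12}\to Q$ in $L^2$. The other two limits follow by conditioning. ∎

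### A.9 Lemma S.4

*Let $\eta$ be calibrated to $(\Lambda,p/n)$, with a regular limit and no side channel. Then $\check\beta=\hat\beta(\xi,\Lambda)\Upsilon^{-1/2}$ satisfies $\check\beta^\top\check\beta\to Q$ and $\check\beta^\top\Omega\to Q$, where $Q=Q(\alpha,0)$.*

*Proof.* The idea is to discard everything about the covariates except their span, and to regenerate the rest at random. Calibration makes the regenerated data contiguous to the original data.

*Step 1: the law of the span.* Put $n'=n-1$ and identify centered vectors with $\mathbb R^{n'}$. Let $X$ and $W=X\Omega$ be the centered data matrices, and let $\mathcal S$ be the column space of $X$. Given $(g,y,W)$, the space $\mathcal S$ is uniform among the $p$-dimensional subspaces containing the columns of $W$. The Blaschke–Petkantschin formula states that

$$
dW\ \mathrm{Unif}(d\mathcal S\mid\mathcal S\supset W)\ \propto\ \det(W^\top W)^{(n'-p)/2}\,d_{\mathcal S}W\ \mathrm{Unif}(d\mathcal S),
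$$

where $d_{\mathcal S}W$ is Lebesgue measure on $\mathcal S^k$. (Both sides are rotation invariant and induce proportional measures on $W^\top W$.) Comparison with (3) shows that $X\check\beta=\mathbb E[W|y,\mathcal S]$.

*Step 2: regeneration.* Define $\mathbb P'$ by keeping $(g,y,W,\mathcal S)$ and redrawing $X$. Use the density proportional to $\det(X^\top X)^{-k/2}e^{-|X|^2/2}$, conditioned on the column space being $\mathcal S$. Redraw $\sqrt n\,\bar x$ as an independent standard normal vector.

Define $\beta$ by $X\beta=W$, and put $\Gamma=(\beta^\top\beta)^{-1}$ and $\Omega=\beta\Gamma^{1/2}$. The Jacobian of $\beta\mapsto W$ is $\det(X^\top X)^{k/2}$. So, given $(g,y)$, the density of $(X,\beta)$ is $e^{-|X|^2/2}$ times a function of $X\beta$. Consequently $\Omega$ is uniform and independent of $X\Omega$, and the part of $X$ orthogonal to $\Omega$ is standard normal. Thus $\mathbb P'$ is the spiked submodel with $W$ replaced by $W\Gamma^{1/2}$ and with $\sqrt n\,\bar w$ standard normal.

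*Step 3: contiguity.* Under $\mathbb P'$, the restriction of $XX^\top$ to $\mathcal S$ is standard Wishart with $n'-k$ degrees of freedom, independently of $W$. Given $W$, the matrix $\Gamma=\{W^\top(XX^\top)^+W\}^{-1}$ is therefore Wishart with $n'-p$ degrees of freedom and scale $(W^\top W)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). Calibration gives

$$
W^\top W/(n'-p)=I+O_p(n^{-1/2}).
$$

Now make three replacements.

- Replace $\Gamma$ by an independent Wishart matrix with the same degrees of freedom and mean $I$.
- Given $g$ and this $\Gamma=I+O_p(n^{-1/2})$, replace the normal matrix $W\Gamma^{1/2}$ by $W$.
- Restore the law of $\sqrt n\,\bar w$, which given $g$ is normal with variance $V$ and an $O_p(1)$ mean.

Each replacement has conditional Kullback–Leibler divergence $O_p(1)$ in both directions. So the laws of $(\Omega,\mathcal D)$ under $\mathbb P$ and $\mathbb P'$ are mutually contiguous.

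*Step 4: transfer.* Let $L$ be the density of $\mathbb P'$ relative to $\mathbb P$. The laws of two replicas and the data have density $L(\Omega^1,\mathcal D)L(\Omega^2,\mathcal D)/L(\mathcal D)$, where $L(\mathcal D)$ is the marginal density. This ratio is tight under $\mathbb P'$. So Lemma S.3(b) gives $Q^{12}\to Q$ under $\mathbb P'$, and hence $\beta^{1\top}\beta^2\to Q$.

By Step 1, $\check\beta=\mathbb E'[\beta|\mathcal D]$, and $\beta$ has bounded fourth moments. The two claimed limits thus hold under $\mathbb P'$. By contiguity they hold under $\mathbb P$. ∎

### A.10 Lemma S.5

Let $\sigma(y,w)$ be the benchmark score in a direction $(h,\dot\eta)$. Under $\mathbb E_Q$, its conditional mean $\bar\sigma$ is the score of the induced path $(\xi,\eta_Q)$. For $Q\succ0$ the map $\eta\mapsto\eta_Q$ is affine and invertible. So there is a unique $\dot\eta$, linear in $h$ and continuous in $Q$, for which $\bar\sigma=\ell_h$. Let $\dot\eta_h$ be this direction at $(\xi^0,\eta^0)$ and $Q=Q(1/\gamma,0)$.

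*Let $(\xi,\eta)\to(\xi^0,\eta^0)$, and let $A=N^{-1/2}\sum_i\sigma(y_i,\Omega^\top x_i)$ with direction $(h,\dot\eta_h)$. Then*

$$
\limsup\mathbb E\big(\mathbb E[A|\mathcal D]\big)^2\le h^\top\mathcal I(\Lambda^*)h.
$$

*Proof.* Adding a side channel can only increase the left side.

*Step 1: a side channel with small fluctuations.* Consider $N-1$ observations and $H=\delta I$. With $\dot\Omega^a=\Omega^a-\hat\Omega$, write

$$
\Delta^{ab}=\mathsf b_a+\mathsf b_b^\top+\mathsf t_{ab},\qquad\mathsf b_a=\dot\Omega^{a\top}\hat\Omega,\qquad\mathsf t_{ab}=\dot\Omega^{a\top}\dot\Omega^b.
$$

Let $\mathsf C$ be the posterior covariance matrix of the entries of $\Omega$. Then $\|\mathsf t_{12}\|_2^2\le k\,\mathbb E|\mathsf C|^2$. The derivative formula for the minimum mean squared error in a Gaussian channel gives $\frac d{d\delta}\mathbb E|\hat\Omega|^2=p\,\mathbb E|\mathsf C|^2$. Hence $\int_0^\infty\|\mathsf t_{12}\|_2^2\,d\delta\le k^2/p$.

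Treat $\Omega^1$ as the true value and integrate by parts in $E$. For $\varphi=Q^{21}-Q^{23}$,

$$
\frac{\mathbb E[\varphi\cdot\Omega^{1\top}E]}{\sqrt{\delta p}}=\mathbb E[\varphi\cdot(Q^{12}+Q^{13}-2Q^{14})]=\mathbb E[\mathsf t_{21}\cdot\mathsf t_{12}]-\|\mathsf b_1\|_2^2.
$$

Since $\|\Omega^{1\top}E\|_2=k$, this gives

$$
\|\mathsf b_1\|_2^2\le\|\mathsf t_{12}\|_2^2+2k(\delta p)^{-1/2}(\|\mathsf b_1\|_2+\|\mathsf t_{12}\|_2).
$$

So for each small $\delta_0>0$ there are $\delta_N\in[\delta_0,2\delta_0]$ with $\mathbb E|\Delta^{12}|^2=O(1/p)$.

Pass to a subsequence with $\delta_N\to\delta$. By Lemma S.2, $Q^{12}\to Q'=Q(1/\gamma,\delta I)$. Replace $\dot\eta_h$ by the direction associated with $Q'$. This changes $A$ in $L^2$ by an amount that vanishes with $\delta_0$. It remains to show that, with this side channel and direction, the second moment tends to $h^\top\mathcal I(\mathsf q(Q'))h$.

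*Step 2: expansion in the last observation.* Let $A_-$ be $A$ without its last term. By exchangeability of the observations, the second moment equals

$$
\nu_1(\sigma^1\sigma^2)+\sqrt N\,\nu_1(\varphi),\qquad\sigma^a=\sigma(y,w^a),\quad\varphi=\sigma^1A_-(\Omega^2).
$$

By Lemma S.1(c), the first term tends to $\mathbb E_{Q'}\bar\sigma^2=h^\top\mathcal I(\mathsf q(Q'))h$. For the second,

$$
\nu_1(\varphi)=\nu_0(\varphi)+\nu_0(\mathcal L_2\varphi)+\int_0^1(1-t)\,\nu_t(\mathcal L_4\mathcal L_2\varphi)\,dt.
$$

Here $\nu_0(\varphi)=0$, since $\sigma$ has mean zero. Each term of the integrand contains two bounded factors $\Delta$, and its other factors have bounded moments of all orders. By Hölder's inequality and Lemma S.1(b), the integral is $o(N^{-1/2})$.

In $\nu_0(\mathcal L_2\varphi)$, the terms with $\Delta^{13}$ and $\Delta^{34}$ vanish. These factors have posterior mean zero and do not involve replica 2. Using $\nabla_\omega\bar\sigma=\overline{\nabla\sigma+v\sigma}-\bar\sigma\bar v$, the two remaining terms give

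$$
\nu_0(\mathcal L_2\varphi)=\mathbb E\operatorname{tr}\big[\langle A_-(\Omega^2)\Delta^{21}\rangle\,\mathsf R(\hat Q)\big],\qquad\mathsf R(Q)=\mathbb E_Q[\nabla_\omega\bar\sigma\,\bar v^\top].
$$

The function $\mathsf R$ is bounded and continuous, and it vanishes at the limit point by (A.2). Therefore

$$
\sqrt N\,|\nu_0(\mathcal L_2\varphi)|\le\|A_-\|_4\,\sqrt N\|\Delta^{12}\|_2\,\|\mathsf R(\hat Q)\|_4\to0.
$$

Letting $\delta_0\to0$ completes the proof. ∎

### A.11 Lemma S.6

*Let $T$ be as in Appendix A.4. For $J$ large and along every local sequence,*

$$
\limsup_N\mathbb E(h^\top T)^2\le h^\top\mathcal I_Jh+KJ^{-1/2}.
$$

*Proof.* Write $T_j$ for $h^\top T_j$. The variances of the $T_j$ add up to $h^\top\mathcal I_Jh+o(1)$. It suffices to show that the covariance of folds 1 and 2 is $O(J^{-5/2})+o(1)$.

The law of $(T_1,\dots,T_J)$ depends only on $(\xi,\Lambda)$. So one may work in the spiked submodel calibrated to the ratio $\gamma J/(J-1)$. Conditional variances are bounded, so conditioning events of vanishing probability can be ignored.

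Let $\mathcal O$ be the data in folds $3,\dots,J$. Put $\hat\Omega_0=\mathbb E[\Omega|\mathcal O]$, and for $j=1,2$ put $D_j=\mathbb E[\Omega|\mathcal O,\text{fold }j]-\hat\Omega_0$. By (A.5), replacing $T_1(\beta_1)$ by $T_1(\hat\Omega_0+D_2)$ costs $o(1)$ in $L^2$, and likewise for fold 2. Each of these terms is centered given $\Omega$ and the other folds. The covariance is therefore $\mathbb E[R_1R_2]+o(1)$, where

$$
R_1=T_1(\hat\Omega_0+D_2)-T_1(\hat\Omega_0),\qquad R_2=T_2(\hat\Omega_0+D_1)-T_2(\hat\Omega_0).
$$

*Step 1: linearization.* Let $\epsilon=1/(\gamma J)$, $\alpha_0=(J-2)\epsilon$, $Q_0=Q(\alpha_0,0)$ and $Q_1=Q(\alpha_0+\epsilon,0)$. By Lemma S.3(b),

$$
\hat\Omega_0^\top D_2\to0,\qquad D_2^\top D_2\to Q_1-Q_0,\qquad\Omega^\top D_2\to Q_1-Q_0,
$$

and $|Q_1-Q_0|\le K/J$. Let $\Pi$ project on the orthogonal complement of the columns of $\Omega$ and $\hat\Omega_0$. Their joint Gram matrix has a nonsingular limit, because $0\prec Q_0\prec I$. So the three quantities

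$$
|D_2|^2,\qquad|(I-\Pi)D_2|,\qquad|\eta[\hat\Omega_0+D_2]-\eta[\hat\Omega_0]|
$$

are at most $K/J$ with probability tending to one.

Let $c_i=\nabla_w\ell_h(y_i,\hat\Omega_0^\top x_i;\xi,\eta[\hat\Omega_0])$, set to zero if the Gram matrix is not near its limit. Put $G_j=N^{-1/2}\sum_{i\in\mathcal N_j}\Pi x_ic_i^\top$. The difference $R_1-G_1\cdot D_2$ is $N^{-1/2}$ times a sum of conditionally independent centered terms. By Taylor's formula, each has variance $O(J^{-2})$. Hence

$$
\|R_1-G_1\cdot D_2\|_2\le KJ^{-3/2}+o(1),\qquad\|G_1\cdot D_2\|_2\le KJ^{-1}+o(1).
$$

*Step 2: a fold acts through one statistic.* Let $U_j=\sum_{i\in\mathcal N_j}x_i\bar v_i^\top$ be as in Lemma S.3(a) with $\beta=\hat\Omega_0$. Put $\tilde D_j=\mathbb E[\Omega|\mathcal O,U_j]-\hat\Omega_0$. By (A.3), $Q_1=Q(\alpha_0,\epsilon r(Q_1))$. Pythagoras' theorem and Lemma S.3 then give

$$
\limsup\mathbb E|D_j-\tilde D_j|^2\le\operatorname{tr}\{Q(\alpha_0,\epsilon r(Q_1))-Q(\alpha_0,\epsilon r(Q_0))\}\le KJ^{-2}.
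$$

Replacing $D_2$ by $\tilde D_2$ thus changes $G_1\cdot D_2$ by at most $KJ^{-3/2}+o(1)$ in $L^2$.

*Step 3: orthogonality.* By (A.2), the average of $c_i\bar v_i^\top$ over a fold tends to zero. The average of $\bar v_i\bar v_i^\top$ tends to $r(Q_0)\succ0$. Let $\tilde G_j$ be $G_j$ with each $c_i$ replaced by its residual from a regression on $\bar v_i$ within fold $j$. This changes $G_1\cdot\tilde D_2$ by $o(1)$ in $L^2$.

Condition on $\Omega$, $\mathcal O$ and all pairs $(y_i,(I-\Pi)x_i)$. The matrices $\tilde G_1$, $\tilde G_2$, $\Pi U_1$ and $\Pi U_2$ are then jointly normal, centered and uncorrelated, hence independent. Since $\tilde D_j$ is a function of $\Pi U_j$ and the conditioning variables,

$$
\mathbb E[(\tilde G_1\cdot\tilde D_2)(\tilde G_2\cdot\tilde D_1)]=0.
$$

Each factor has norm $O(J^{-1})+o(1)$ and approximates the corresponding $R_j$ within $O(J^{-3/2})+o(1)$. Hence $|\mathbb E[R_1R_2]|\le KJ^{-5/2}+o(1)$. Summing over the $J(J-1)$ pairs of folds proves the lemma. ∎
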